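# Scaling Unitary Matrices Is PPAD-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every $n\times n$ unitary matrix can be multiplied on both sides by diagonal unitary matrices so that all its row and column sums equal $1$. This theorem of Idel and Wolf is the unitary counterpart of Sinkhorn's theorem. Its proof uses symplectic topology and gives no algorithm.

We show that the scaling is hard to find, even very roughly. For every constant $c>0$, it is PPAD-hard to bring the vector of row sums within Euclidean distance $n^{1/2-c}$ of the all-one vector, while distance $2\sqrt n$ is trivial. Conversely, a randomized algorithm reaches distance $\varepsilon$ using one call to a PPAD oracle and time polynomial in the input size and $1/\varepsilon$. At inverse-polynomial accuracy, unitary matrix scaling is therefore PPAD-complete under randomized reductions.

The main tool is a gadget with three auxiliary phases that creates the same nonlinear interaction at all of its critical points.

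## 1 Introduction

In *matrix scaling*, we are given a matrix $A$ and seek diagonal matrices $X,Y$ for which $XAY$ has prescribed row and column sums. For non-negative $A$ this amounts to convex optimization, and very fast algorithms are known. Complex entries cause no new difficulty when the *norms* of the rows and columns are prescribed. When the *sums* are prescribed, entries can cancel, and a scaling need not exist.

For unitary matrices it always exists. Idel and Wolf [16] proved that every unitary $U$ has diagonal unitary scalings $X,Y$ such that all row and column sums of $XUY$ equal $1$. This is the *Sinkhorn normal form* of $U$.

Call a vector *unimodular* if all its entries have modulus $1$. An *$\varepsilon$-scaling* of $U$ is a pair of unimodular vectors $x,y$ with
$$\|Ux-y\|_2\le\varepsilon .$$
The unitary matrix $V=\operatorname{diag}(\bar y)\,U\operatorname{diag}(x)$ then satisfies $\|V\mathbb 1-\mathbb 1\|_2=\|V^\top\mathbb 1-\mathbb 1\|_2\le\varepsilon$. We study the problem of computing an $\varepsilon$-scaling of a unitary matrix with entries in $\mathbb Q(i)$.

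**Unbiased Vectors.** An exact scaling is the same as a vector that is flat in two given orthonormal bases. Finding one is a phase retrieval problem that is guaranteed to be solvable. It is also the problem of maximizing $\operatorname{Re}y^*Ux$ over unimodular vectors, whose optimal value is known in advance to be $n$.

### 1.1 History and Prior Work

Sinkhorn [21] scaled positive matrices by normalizing rows and columns in turn. Allen-Zhu, Li, Oliveira and Wigderson [1] and Cohen, Mądry, Tsipras and Vladu [7] gave much faster methods, with polylogarithmic dependence on $1/\varepsilon$. Almost-linear time was reached in [5]. Idel's survey [15] covers many variants. For real matrices with entries of both signs, Khachiyan [18] showed that deciding symmetric scalability is NP-hard.

De Vos and De Baerdemacker [9] conjectured the unitary normal form and proposed a Sinkhorn-like iteration for it. Idel and Wolf deduced the conjecture from the non-displaceability of the Clifford torus [3, 6]. Führ and Rzeszotnik [13] studied the structure of solutions and their numerical computation. To our knowledge, neither a polynomial-time algorithm for all unitary matrices nor a hardness result was known.

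| Input | Source | Result |
|---|---|---|
| non-negative | [1] | time $\widetilde O(mn+n^{7/3})$ |
| non-negative | [7] | time $\widetilde O(m^{3/2})$ |
| non-negative | [5] | time $m^{1+o(1)}$ |
| unitary | [16] | a scaling exists |
| unitary | Theorem 1.1 | PPAD-hard |
| unitary | Theorem 1.2 | randomized reduction to PPAD |

Table 1: Scaling to unit sums at inverse-polynomial accuracy. In the non-negative case, the matrix has $m$ nonzero entries, with polynomially bounded ratios.

The two problems share an objective. The algorithms of [1] minimize the log-capacity
$$\sum_j\log\sum_kA_{jk}e^{z_k}-\sum_kz_k$$
over real $z$. A unitary scaling is a critical point of the same function at a purely imaginary $z$. We show that this change makes the problem as hard as computing Brouwer fixed points.

### 1.2 Our Results

PPAD [20] is the class of search problems that reduce to computing approximate Brouwer fixed points.

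**Theorem 1.1** (hardness). *For every constant $c>0$, computing an $n^{1/2-c}$-scaling of an $n\times n$ unitary matrix is PPAD-hard under deterministic polynomial-time reductions.*

**Theorem 1.2** (upper bound). *There is a randomized algorithm that, given $U$ and $\varepsilon\in(0,1)$, makes one call to a PPAD oracle and runs in time polynomial in the size of $U$ and $1/\varepsilon$. With probability at least $1/2$, it outputs an $\varepsilon$-scaling whichever valid answer the oracle returns.*

Thus unitary scaling has a randomized algorithm polynomial in the input size and $1/\varepsilon$ if and only if every PPAD problem has a randomized polynomial-time algorithm. The obstruction applies to Sinkhorn-like iterations, with or without random restarts, and to second-order methods. Since $\|Ux-y\|_2^2=2n-2\operatorname{Re}y^*Ux$, it is also PPAD-hard to attain $\operatorname{Re}y^*Ux\ge(1-n^{-c})n$.

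We do not settle the complexity at error $\delta\sqrt n$ for a small constant $\delta$. We also leave open whether the randomness in Theorem 1.2 can be removed.

**Our Approaches.** Near the identity matrix, scalings correspond to critical points of a Hermitian form on the torus. Every auxiliary phase in a reduction creates new critical points, and each of them is a valid solution. Perturbation gadgets, as used in Hamiltonian complexity [17, 19], control only the minimum. At other critical points the intended interaction typically changes sign.

Our first step is a gadget that produces $\cos 2(\alpha-\beta)$, with one sign, at *all* its critical points.

This alone cannot give hardness, since gradient descent finds approximate critical points on a torus. Our second step joins many weak copies of the gadget by beam splitters. The resulting chain acts as a *spring*: a quadratic energy, of either chosen sign, in a variable that ranges over the real line.

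Springs and cosines together can simulate an indefinite quadratic form plus local periodic terms. Finding a critical point of such a function is PPAD-hard. For this last step we adapt the construction of Bernasconi and Castiglioni [2] for min-max optimization, and give a full proof of the version we need.

The upper bound uses a truncated action functional and a circle-equivariant minimax argument, following the approach of Conley and Zehnder [8] and Givental [14]. It also derives the Idel–Wolf theorem from Brouwer's theorem. Proofs of the underlying non-displaceability that avoid Floer theory were already known [4, 22]. The contribution here is the polynomial-time reduction.

### 1.3 Roadmap

Section 2 defines networks and simulation. Section 3 gives the basic gadget, and Section 4 embeds networks in unitary matrices. Section 5 shows what networks can simulate. Sections 6 and 7 prove Theorems 1.1 and 1.2. Section 8 treats finite precision. The longer proofs appear in the appendix.

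## 2 Notations and Preliminaries

The notation $O(\cdot)$ hides absolute constants. A point is *$\gamma$-critical* for $f$ if $\|\nabla f\|_\infty\le\gamma$ there. All accuracy parameters lie in $(0,1)$. We write $a=b\pm\zeta$ for $|a-b|\le\zeta$.

**Definition 2.1** (network). A *network* is a function of real variables $\theta_v$ of the form
$$f(\theta)=\sum_{e=(u,v)\in S}\frac{c_e}{2}(\theta_v-\theta_u)^2+\sum_t a_t\cos(\theta_{u_t}-\theta_{v_t}+b_t),$$
where $S$ is a forest and $|c_e|\ge1$. The edges of $S$ are its *springs*, and $c_e$ may have either sign. Its *size* is the maximum of the number of variables, the number of terms, and all $|a_t|$ and $|c_e|$.

A network without springs is an *XY form*. It equals $x^*Hx$, where $x_v=e^{i\theta_v}$ and $H$ is Hermitian.

**Definition 2.2** (simulation). A function $G(\theta,\xi)$ *simulates* $F(\theta)$ with *error* $\delta$ and *tolerance* $\tau$ if, for all $\theta$ and $\xi$,
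$$\|\nabla_\xi G\|_\infty\le\tau\quad\Longrightarrow\quad\|\nabla_\theta G-\nabla F\|_\infty\le\delta .$$
We call $\xi$ the *auxiliary* variables. Decreasing $\tau$ preserves this property.

**Lemma 2.3** (substitution). *Let $1\le|a_t|\le M$ for $t\le M$. Suppose each $G_t$ simulates $F_t$ with error $\delta$ and tolerance $\tau$, using its own auxiliary variables. Then $\sum a_tG_t$ simulates $\sum a_tF_t$ with error $M^2\delta$ and tolerance $\tau$.*

*If $M^2\delta\le\gamma/2$, then for any $f_0(\theta)$, every $\min\{\tau,\gamma/2\}$-critical point of $f_0+\sum a_tG_t$ restricts to a $\gamma$-critical point of $f_0+\sum a_tF_t$.*

*Proof.* Each auxiliary variable occurs in just one $G_t$, and $|a_t|\ge1$. So the hypothesis of Definition 2.2 holds for every $G_t$. Add the errors. □

The condition $|a_t|\ge1$ costs nothing, because a small coefficient is a difference of two larger ones. Identifying some of the variables $\theta$ in a simulation only adds the corresponding errors.

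We reduce from PURE-CIRCUIT. An instance has $d$ nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to these rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 2.4** ([10]). PURE-CIRCUIT *is PPAD-complete.*

For the upper bound we use the following standard fact [12, 20]. Let a self-map of a Euclidean ball be $2^{\mathrm{poly}}$-Lipschitz and computable to $b$ bits in time polynomial in $b$ and the input size. Then finding a point that it moves by at most $2^{-\mathrm{poly}}$ is in PPAD.

## 3 A Frequency-Doubling Gadget

**High-Level Intuition.** Strongly couple two auxiliary phases $\mu+t$ and $\mu-t$. At a critical point they are nearly parallel or nearly opposite. In either state, a weak force on $t$ contributes its square to the energy, but the two states give opposite signs.

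We arrange for the force to be a sine of $\alpha-\beta$ in one state and a cosine in the other. Since $-\sin^2$ and $+\cos^2$ differ by a constant, both states then have the same effect. A third auxiliary phase $\rho$ supplies the required quarter turn.

For a small parameter $r>0$, define
$$E=-\tfrac14\cos2t+r^3\sin t\cos(\mu-\beta)+\cos t\,\big[r^3\cos(\mu-\rho)+r^4\sin(\mu-\alpha)\big]+r^5\cos(\rho-\alpha).\tag{3.1}$$
By the product-to-sum formulas, $E$ is an XY form in $\alpha,\beta$ and the auxiliary variables $\mu+t,\ \mu-t,\ \rho$.

**Lemma 3.1** (doubling). *For all sufficiently small $r$, the XY form $4r^{-6}E$ simulates $\cos2(\alpha-\beta)$ with error $O(r)$ and tolerance $r$.*

Shifting $\alpha$ gives the same statement for $\cos(2(\alpha-\beta)+b)$.

## 4 From Networks to Unitary Matrices

**High-Level Intuition.** A unitary matrix close to the identity changes the squared modulus of each coordinate in proportion to a partial derivative of an XY form. We view this change as a force. A spring must carry a force from one coordinate to another and create a phase difference proportional to it.

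### 4.1 Weak Coupling

**Lemma 4.1.** *Let $E$ be an XY form with matrix $H$. Let $h=\max_j\sum_k|H_{jk}|$ and $0<\eta\le1/(10h)$. Define the unitary matrix*
$$W(E,\eta)=(I-i\eta H/2)(I+i\eta H/2)^{-1}.$$
*If $x$ is unimodular, $z=W(E,\eta)x$ and $\theta=\arg z$, then*
$$|z_j|^2=1+\eta\,\partial_jE(\theta)+O(\eta^2h^2)\quad\text{for every }j.$$

*Proof.* Entrywise, $z=x-i\eta Hx+O(\eta^2h^2)$. Hence
$$|z_j|^2=1+2\eta\operatorname{Im}\big(\bar x_j(Hx)_j\big)+O(\eta^2h^2).$$
The middle term is $\eta\,\partial_jE(\arg x)$. Finally, $\arg z=\arg x+O(\eta h)$, and $\partial_jE$ is $O(h)$-Lipschitz in the $\ell_\infty$ norm. □

### 4.2 A Spring Made of Beam Splitters

We use the unitary matrix
$$B=\frac12\begin{pmatrix}1+i&1-i\\1-i&1+i\end{pmatrix}.$$
For $w=Bz$, direct expansion gives
$$|w_1|^2-|w_2|^2=2\operatorname{Im}(\bar z_1z_2),\qquad \bar w_1w_2=\operatorname{Re}(\bar z_1z_2)+\tfrac i2\big(|z_2|^2-|z_1|^2\big).\tag{4.1}$$
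So $B$ exchanges the roles of phase difference and modulus difference. Applied after the gadget of Lemma 3.1, it creates a tiny phase difference proportional to the transmitted force. The sign is the same at every solution, so these differences add up along a chain.

**Lemma 4.2** (spring). *Given a real $\kappa$ with $|\kappa|\ge1$ and $\zeta\in(0,1)$, one can construct in time $\mathrm{poly}(|\kappa|,1/\zeta)$ a unitary matrix $D$ and a number $\varepsilon_D\ge1/\mathrm{poly}(|\kappa|,1/\zeta)$ with the following property.*

*Suppose that $x$ is unimodular, that $|a|^2=1-p$ with $|p|\le1/4$, and that every entry of $D(a,b,x)$ has squared modulus $1\pm\varepsilon_D$. Then*
$$|b|^2=1+p\pm\zeta,\qquad \arg(b/a)\equiv\kappa p\pm\zeta\pmod\pi .$$

### 4.3 The Embedding

**Theorem 4.3** (embedding). *Given a network $f$ of size $M$ and $\gamma\in(0,1)$, one can construct in time $\mathrm{poly}(M,1/\gamma)$ a unitary matrix $U$ and a number $\varepsilon\ge1/\mathrm{poly}(M,1/\gamma)$. Every $\varepsilon$-scaling of $U$ yields a $\gamma$-critical point of $f$ in polynomial time.*

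Lemma 4.2 controls angles only modulo $\pi$. The proof therefore works with $f(2\vartheta)$ and uses Lemma 3.1 again for its cosine terms.

## 5 Networks Simulate Local Periodic Functions

**High-Level Intuition.** A stiff spring has a single equilibrium, so it can square a weak force with a known sign. This gives an interaction among three angles. That interaction makes one angle the reflection of a second about a third. Repeated reflections produce high frequencies, and Fourier series do the rest.

A *gear* is a function $\cos(\theta_1+\theta_2-2\theta_0+b)$, whose variables may coincide.

**Lemma 5.1** (gears). *A gear can be simulated with error $\delta$ by a network in which each spring joins $\theta_0$ to its own auxiliary variable. The size and the inverse tolerance are $\mathrm{poly}(1/\delta)$.*

**Lemma 5.2** (high frequencies). *For nonzero $k\in\mathbb Z^8$, the function $\cos\big(4\sum_uk_u(\theta_u-\theta_0)+b\big)$ can be simulated with error $\delta$ by a linear combination of gears. The number of gears, their coefficients and the inverse tolerance are $\mathrm{poly}(\|k\|_\infty,1/\delta)$.*

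**Definition 5.3.** A function of at most $M$ variables is *$M$-tame* if it has the form
$$f(q)=\sum_j\frac{c_j}{2}q_j^2+\sum_{t\le M}P_t(q),\qquad 1\le|c_j|\le M,$$
where each $P_t$ satisfies three conditions:

- it depends on at most $8$ variables and has period $\pi/2$ in each;
- it is $C^{10}$, with all partial derivatives of order at most $10$ bounded by $M$;
- it can be evaluated to accuracy $\delta$ in time $\mathrm{poly}(M,1/\delta)$.

**Theorem 5.4.** *Finding a $\gamma$-critical point of an $M$-tame function reduces, in time $\mathrm{poly}(M,1/\gamma)$, to finding a $\gamma'$-critical point of a network. The size of the network and $1/\gamma'$ are $\mathrm{poly}(M,1/\gamma)$.*

*Proof.* The coefficient of $e^{4ik\cdot q}$ in $P_t$ is $O(M\|k\|_\infty^{-10})$, by integration by parts. Discarding the frequencies with $\|k\|_\infty>N$ therefore changes $\nabla P_t$ by $O(M/N)$ everywhere. The remaining coefficients can be approximated by Riemann sums in $8$ dimensions. So, at a gradient error of $\gamma/2$, we may replace $\sum_t P_t$ by polynomially many cosines of polynomially bounded frequency.

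Put $q_j=\theta_j-\theta_0$ for a new variable $\theta_0$. The quadratic terms become a star of springs. Apply Lemma 2.3 twice, first with Lemma 5.2 and then with Lemma 5.1. Every new spring attaches a new leaf, so the springs still form a forest. Each substitution changes the size and the inverse accuracy polynomially. □

## 6 A Hard Critical Point Problem

**High-Level Intuition.** In a gradient system, a gate exerts a force on its own inputs. Bernasconi and Castiglioni [2] overcome this by placing many copies of a second hard problem at each node, with different quadratic coefficients. In one copy the coefficient nearly cancels the unwanted force. That copy either solves the second problem or passes the correct value along the circuit. We use their idea, with an indefinite quadratic form in place of box constraints.

**Proposition 6.1.** *A* PURE-CIRCUIT *instance with $d$ nodes reduces in polynomial time to finding a $\gamma$-critical point of an $M$-tame function, where $M$ and $1/\gamma$ are $\mathrm{poly}(d)$.*

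*Proof of Theorem 1.1.* Combine Theorem 2.4, Proposition 6.1, Theorem 5.4 and Theorem 4.3. This gives an $n_0\times n_0$ unitary matrix $U_0$ and an accuracy $\varepsilon_0$, with $n_0$ and $1/\varepsilon_0$ polynomial in $d$. Every $\varepsilon_0$-scaling of $U_0$ solves the circuit.

Let $U$ be the direct sum of $k$ copies of $U_0$, and let $n=kn_0$. In an $n^{1/2-c}$-scaling of $U$, some block has squared error at most $n^{1-2c}/k=n_0n^{-2c}$. For a polynomially large $k$, this is at most $\varepsilon_0^2$. □

## 7 An Upper Bound via Brouwer's Theorem

**High-Level Intuition.** We write approximate scalings as approximate critical points of a function $Q$. Gradient descent may decrease $Q$ for a very long time without finding one. A topological argument provides a starting point from which the total decrease is at most $4$. Some iterate from that start must then have a small gradient.

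Multiply $U$ by a unimodular scalar so that $\|(I+U)^{-1}\|=O(n)$. One of $4n$ nearly equally spaced scalars works. The matrix $H=(i\pi)^{-1}(I-U)(I+U)^{-1}$ is Hermitian, has norm $O(n)$, and satisfies
$$U(I+i\pi H)=I-i\pi H.$$

Let $0<\gamma\le1/4$ and $N=\lceil20/\gamma^3\rceil$. Let $\theta\in\mathbb R^n$ satisfy $\sum_j\theta_j=0$. Let $w=(w_{jk})$ be a complex unit vector, indexed by $j\in[n]$ and $-N\le k\le N$. Put $m_j=\sum_kw_{jk}$ and
$$Q(\theta,w)=\sum_{j,k}(\theta_j-k)|w_{jk}|^2+m^*Hm.$$
Gradients of $Q$ are taken on this product of a hyperplane and a sphere.

**Lemma 7.1.** *Suppose $\|\theta\|_\infty+|Q|\le\gamma N$ and $\|\nabla Q\|_2\le\gamma$. Then the entrywise phases of $(I+i\pi H)m$ and $(I-i\pi H)m$ form an $O(\gamma n^{3/2})$-scaling of $U$.*

Call a map $h$ from the unit sphere of $\mathbb C^{\ell+1}$ to $\mathbb C^\ell$ *admissible* if:

- $h(e^{i\phi}w)=e^{i\phi}h(w)$ for all $\phi$;
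- its values and its Lipschitz constant are at most $2^{\mathrm{poly}}$;
- it is computable to polynomially many bits in polynomial time.

**Lemma 7.2.** *In time polynomial in the size of $U$ and $1/\gamma$, one can construct an admissible map $h$ and a number $\beta=2^{-\mathrm{poly}}$. Any $w$ with $\|h(w)\|_2\le\beta$ yields a point satisfying the hypotheses of Lemma 7.1.*

**Lemma 7.3.** *For admissible $h$ and $\beta=2^{-\mathrm{poly}}$, a randomized polynomial-time algorithm with one call to a PPAD oracle finds $w$ with $\|h(w)\|_2\le\beta$. With probability at least $1/2$, it succeeds for every valid oracle answer.*

*Proof of Theorem 1.2.* Apply the three lemmas with $\gamma$ a small constant multiple of $\varepsilon n^{-3/2}$. □

The existence part of this argument does not need $U$ to be rational. Letting $\varepsilon\to0$ and using compactness recovers the Idel–Wolf theorem.

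## 8 Discussion on Numerical Issues

The networks above have real coefficients that can be approximated efficiently. Rounding the matrix of an XY form to a Hermitian matrix over $\mathbb Q(i)$ changes its gradient by a uniformly small amount. With inverse-polynomial rounding error, every simulation remains valid with twice the error and half the tolerance. We round in this way before applying Lemma 4.1, and we take $\eta$ rational.

The matrix $U$ is then a product of direct sums of identities, copies of $B$, and matrices $W(E,\eta)$. It is exactly unitary, and its entries lie in $\mathbb Q(i)$ and have polynomial bit-length.

Networks and tame functions have polynomially Lipschitz gradients, so decoding needs angles only to inverse-polynomial accuracy. The maps in Section 7 are $2^{\mathrm{poly}}$-Lipschitz, so polynomially many bits suffice there. Points of $\mathbb Q(i)$ approximate the unit circle efficiently, so output vectors can be taken exactly unimodular.

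# Appendix

## A Missing Details for Section 3

*Proof of Lemma 3.1.* Write $S=\sin t$, $C=\cos t$ and
$$h=r^3\cos(\mu-\rho)+r^4\sin(\mu-\alpha).$$
The tolerance condition says that each of the following is $O(r^7)$:
$$\partial_tE=SC+r^3C\cos(\mu-\beta)-Sh,\tag{A.1}$$
$$\partial_\mu E=-r^3S\sin(\mu-\beta)-r^3C\sin(\mu-\rho)+r^4C\cos(\mu-\alpha),\tag{A.2}$$
$$\partial_\rho E=r^3C\sin(\mu-\rho)-r^5\sin(\rho-\alpha).\tag{A.3}$$
We claim that
$$\partial_\beta E=r^3S\sin(\mu-\beta)=\tfrac12r^6\sin2(\alpha-\beta)+O(r^7).\tag{A.4}$$

**Case 1: $|C|\ge1/\sqrt2$.** Solving (A.1) for $S$ gives $S=-r^3\cos(\mu-\beta)+O(r^6)$. Hence
$$\partial_\beta E=-\tfrac12r^6\sin2(\mu-\beta)+O(r^9).$$
Adding (A.2) and (A.3) gives $r^4C\cos(\mu-\alpha)=O(r^5)$. So $\mu\equiv\alpha+\pi/2+O(r)\pmod\pi$, and (A.4) follows.

**Case 2: $|S|\ge1/\sqrt2$.** Solving (A.1) for $C$ gives
$$C=h+O(r^6)=r^3\cos(\mu-\rho)+O(r^4).$$
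By (A.3), $\sin(\rho-\alpha)=O(r)$. By (A.2),
$$r^3S\sin(\mu-\beta)=-\tfrac12r^6\sin2(\mu-\rho)+O(r^7).$$
In particular $\sin(\mu-\beta)=O(r^3)$. So $\mu-\rho\equiv\beta-\alpha+O(r)\pmod\pi$, and (A.4) follows again.

Multiplying (A.4) by $4r^{-6}$ gives $\partial_\beta\cos2(\alpha-\beta)+O(r)$. An XY form is invariant under a common shift of its variables, so its partial derivatives sum to zero. This gives the estimate for $\alpha$. □

## B Missing Details for Section 4

### B.1 Proof of Lemma 4.2

Since $|p|\le1/4$, we may round $\kappa$ to a nearby rational. Let $s$ be its sign. Let $\delta$ be a sufficiently small constant multiple of $\zeta/|\kappa|$.

By Lemma 3.1, some XY form $E$ on five variables simulates $-\frac s4\cos2(\theta_2-\theta_1)$ with error $\delta$ and tolerance $\tau\le\delta$. Choose a polynomially large integer $L$ such that $\eta=|\kappa|/L$ is at most $\delta$ and Lemma 4.1 applies with error term at most $\eta\tau/2$. Put
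$$\varepsilon_D=\min\{\eta\tau/2,\ \delta/L\}.$$

**Construction.** The matrix $D$ has dimension $5L+2$ and acts in two stages.

1. For $k=1,\dots,L$, apply $W(E,\eta)$ to five fresh coordinates of $x$, obtaining $z_1,\dots,z_5$. Send the auxiliary coordinates $z_3,z_4,z_5$ to the output. Put $(w_{2k-1},w_{2k})=B(z_1,z_2)$. We call this *link* $k$.
2. Put $w_0=a$ and $w_{2L+1}=b$. For $k=0,\dots,L$, send $B(w_{2k},w_{2k+1})$ to the output.

**Moduli.** Each block preserves the Euclidean norm. So $|w_j|^2+|w_{j+1}|^2=2\pm3\varepsilon_D$ for every $j$. By induction,
$$|w_{2k}|^2=1-p+O(L\varepsilon_D),\qquad |w_{2k+1}|^2=1+p+O(L\varepsilon_D).\tag{B.1}$$
This proves the claim about $|b|$.

**Phases.** Fix a link and let $\phi=\arg(z_2/z_1)$. By Lemma 4.1, the auxiliary partial derivatives of $E$ at $\arg z$ are at most $\tau$ in absolute value. So the simulation applies. Using Lemma 4.1 again,
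$$|z_1|^2=1-\tfrac{s\eta}2\sin2\phi+O(\eta\delta),\qquad |z_2|^2=1+\tfrac{s\eta}2\sin2\phi+O(\eta\delta).$$
The first identity in (4.1), together with (B.1), gives $\sin\phi=p+O(\delta)$. In particular $|\cos\phi|\ge1/2$. The second identity gives
$$\bar w_{2k-1}w_{2k}=\cos\phi\,\Big[1+O(\eta)+i\eta\big(s\sin\phi+O(\delta)\big)\Big],$$
where both error terms are real. Whatever the sign of $\cos\phi$, it follows that
$$\arg(w_{2k}/w_{2k-1})\equiv\eta\,(sp+O(\delta))\pmod\pi .$$

In the second stage, the first identity in (4.1) gives $|\operatorname{Im}(\bar w_{2k}w_{2k+1})|\le\varepsilon_D$. Hence $\arg(w_{2k+1}/w_{2k})\equiv O(\varepsilon_D)\pmod\pi$.

Summing along the chain,
$$\arg(b/a)\equiv\kappa p+O(|\kappa|\delta+L\varepsilon_D)\pmod\pi .$$
By the choice of $\delta$, the error is at most $\zeta$. □

### B.2 Proof of Theorem 4.3

Write
$$f(2\vartheta)=\sum_{e=(u,v)\in S}2c_e(\vartheta_v-\vartheta_u)^2+F(\vartheta).$$
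The function $F$ has period $\pi$ in every variable, and $\|\nabla F\|_\infty\le2M^2$. Let $\delta$ be a small constant multiple of $\gamma/M$. By Lemmas 3.1 and 2.3, some XY form $E_0$ simulates $F$ with error $\delta$ and tolerance $\tau\le\delta$.

**Construction.** For each spring $e=(u,v)$, add two *port* variables $\vartheta_{e,u}$ and $\vartheta_{e,v}$. With $K=M^4/\delta$, put
$$E=E_0+K\sum_{e=(u,v)\in S}\big[\cos(\vartheta_u-\vartheta_{e,u})+\cos(\vartheta_v-\vartheta_{e,v})\big].$$
Choose an inverse-polynomial $\eta\le1/(4M)$ for which Lemma 4.1 applies to $E$. Take it small enough that the error term is at most $\eta\tau/2$ and all $|z_j|^2$ lie in $[3/4,5/4]$.

Let $D_e$ be the matrix of Lemma 4.2 for
$$\kappa_e=-\frac1{4c_e\eta},\qquad \zeta=\frac{\eta\tau}2 .$$
The matrix $U$ first applies $W(E,\eta)$, obtaining a vector $z$. For each spring $e=(u,v)$, it then applies $D_e$ to $a=z_{e,u}$, $b=z_{e,v}$ and fresh input coordinates. The other coordinates of $z$ go directly to the output.

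Choose $\varepsilon$ with $3\varepsilon\le\min\{\eta\tau/2,\ \min_e\varepsilon_{D_e}\}$. All parameters are polynomial in $M$ and $1/\gamma$.

**Forces.** Take an $\varepsilon$-scaling $(x,y)$ of $U$. Every entry of $Ux$ has squared modulus $1\pm3\varepsilon$. Evaluate $E$ at the angles $\arg z$. By Lemma 4.1, $|\partial_jE|\le\tau$ for every variable that is not a port. In particular, the simulation of $F$ applies.

Define $J_e$ by $|z_{e,u}|^2=1-\eta J_e$. Lemmas 4.1 and 4.2 give
$$\partial_{e,u}E=-J_e\pm\tau,\qquad\partial_{e,v}E=J_e\pm\tau,\tag{B.2}$$
$$\vartheta_{e,v}-\vartheta_{e,u}\equiv-\frac{J_e}{4c_e}\pm\zeta\pmod\pi .\tag{B.3}$$
The two partial derivatives of a port term are opposite. So every original variable $v$ satisfies
$$\partial_vF(\vartheta)+\sum_{e=(v,\cdot)}J_e-\sum_{e=(\cdot,v)}J_e=O(M\delta).\tag{B.4}$$
Remove a spring $e$ from its tree and sum (B.4) over one of the two resulting components. All other springs cancel, so $|J_e|=O(M^3)$.

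**Extensions.** By (B.2), $K|\sin(\vartheta_v-\vartheta_{e,v})|=O(M^3)$, and likewise at $u$. With (B.3), this gives
$$\vartheta_v-\vartheta_u\equiv-\frac{J_e}{4c_e}+O(\delta/M)\pmod\pi .$$
Since $S$ is a forest, we can add multiples of $\pi$ to the original variables so that all these congruences become equations over the reals. This does not change $\nabla F$.

Now $4c_e(\vartheta_v-\vartheta_u)=-J_e+O(\delta)$. By (B.4), $\vartheta$ is $O(M\delta)$-critical for $f(2\,\cdot)$. Hence $2\vartheta$ is $\gamma$-critical for $f$. □

## C Missing Details for Section 5

### C.1 Proof of Lemma 5.1

A gear equals
$$\cos(\theta_1-\theta_0+b)\cos(\theta_2-\theta_0)-\sin(\theta_1-\theta_0+b)\sin(\theta_2-\theta_0).$$
Since $4uv=(u+v)^2-(u-v)^2$, it is a fixed linear combination of four functions $-h^2/2$, where
$$h=\cos(\theta_0-\theta_1+b_1)+\cos(\theta_0-\theta_2+b_2).$$
It suffices to simulate one of these.

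Put $\Phi(\xi)=\sum_{u=1,2}\sin(\xi-\theta_u+b_u)$, so that $\Phi'(\theta_0)=h$. Consider the network
$$G=\tfrac12K^2(\xi-\theta_0)^2+K\big(\Phi(\xi)-\Phi(\theta_0)\big).$$
Let $q=\xi-\theta_0$, and suppose that $|\partial_\xi G|=|K^2q+K\Phi'(\xi)|\le1/K$. Then $q=O(1/K)$, and therefore $q=-h/K+O(1/K^2)$. For $u=1,2$,
$$\partial_uG=Kq\,\partial_uh+O(Kq^2)=-h\,\partial_uh+O(1/K).$$
Invariance under a common shift gives the same estimate for $\theta_0$. Take $K=\Theta(1/\delta)$. □

### C.2 Proof of Lemma 5.2

Measure all angles relative to $\theta_0$. A *reflection* forms $2u-v$ from available values $u$ and $v$. One reflection doubles a value. Two reflections add or subtract $2(\theta_j-\theta_0)$. By binary expansion, $T=O(\log(2\|k\|_\infty))$ reflections therefore produce $2\sum_uk_u(\theta_u-\theta_0)$.

Introduce an auxiliary variable $\xi_i$ for reflection $i$. Let $u_i,v_i$ be the earlier variables that it uses. Put $r_i=\xi_i+v_i-2u_i$ and
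$$G=K\sum_{i\le T}\cos r_i+\cos(2\xi_T-2\theta_0+b).$$
Every term is a multiple of a gear.

The linear change of coordinates $(\theta,r)\mapsto(\theta,\xi)$ has integer entries of magnitude at most $3^T$. In the coordinates $(\theta,r)$, the function $G$ becomes
$$\widehat G=K\sum_i\cos r_i+\cos\Big(4\sum_uk_u(\theta_u-\theta_0)+b+2\sum_in_ir_i\Big)$$
for integers $n_i$ with $|n_i|\le3^T$.

Let $\Lambda=T3^T$, which is polynomial in $\|k\|_\infty$. Suppose $\|\nabla_\xi G\|_\infty\le\tau\le1$. By the chain rule,
$$\|\nabla_r\widehat G\|_\infty\le\Lambda\tau,\qquad\|\nabla_\theta\widehat G-\nabla_\theta G\|_\infty\le\Lambda\tau .$$
The first bound gives $K|\sin r_i|\le3\Lambda$. So each $r_i$ is within $O(\Lambda/K)$ of $\pi\mathbb Z$, and $2\sum n_ir_i$ is within $O(\Lambda^2/K)$ of $2\pi\mathbb Z$.

The simulation error is thus $O(\Lambda^3/K+\Lambda\tau)$. Take $K=\Theta(\Lambda^3/\delta)$ and $\tau=\Theta(\delta/\Lambda)$. □

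## D Missing Details for Section 6

*Proof of Proposition 6.1.* We first encode the circuit by a smooth map, then build a hard function, and finally make that function tame.

**A smooth circuit.** Fix a $C^{10}$ piecewise polynomial $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $F:\mathbb R^d\to[0,1]^d$ gate by gate.

- For NOR with inputs $u,v$ and output $w$, put
$$F_w(x)=\big(1-\sigma(2x_u-\tfrac12)\big)\big(1-\sigma(2x_v-\tfrac12)\big).$$
- For PURIFY with input $u$ and outputs $v,w$, put
$$F_v(x)=\sigma(4x_u-1),\qquad F_w(x)=\sigma(4x_u-2).$$

All first derivatives of $F$ are $O(1)$, and $\partial_kF(x)=0$ unless $x_k\in[0,1]$.

Call $x$ *good* if, for every $w$,
$$F_w(x)=0\ \Rightarrow\ x_w\le\tfrac14,\qquad F_w(x)=1\ \Rightarrow\ x_w\ge\tfrac34 .$$
A good vector solves the circuit: read values at most $1/4$ as $0$, values at least $3/4$ as $1$, and all others as $\bot$. Every $x$ with $\|x-F(x)\|_\infty\le1/4$ is good.

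**The function.** Let $K=C_0d^3$ for a large integer constant $C_0$, and let $\gamma=1/(100Kd)$. The variables are $e\in\mathbb R^d$ and vectors $x^{wi},\lambda^{wi}\in\mathbb R^d$, for each node $w$ and each integer $|i|\le K$. Put
$$H_w=\sum_{i,j}\sin(\lambda^{wi}_j)F_j(x^{wi}),\qquad E_w=\sum_i\|\lambda^{wi}\|_2^2,$$
$$f=\sum_{w,i}\Big[\langle\lambda^{wi},x^{wi}\rangle+\frac i2\|\lambda^{wi}\|_2^2\Big]-\sum_wF_w(e)H_w+\frac K2\sum_w(e_w-16E_w)^2 .$$

We claim that at every $\gamma$-critical point of $f$, either $e$ or some $x^{wi}$ is good.

Let $\Delta_w=-32K(e_w-16E_w)$. Omitting the superscript $wi$, the criticality conditions read
$$\lambda_k=F_w(e)\sum_j\sin(\lambda_j)\,\partial_kF_j(x)\pm\gamma,\tag{D.1}$$
$$x_k=F_w(e)\cos(\lambda_k)F_k(x)-(i+\Delta_w)\lambda_k\pm\gamma,\tag{D.2}$$
$$-\Delta_w/32=\sum_u\partial_wF_u(e)H_u\pm\gamma.\tag{D.3}$$

If $x_k\notin[0,1]$, then (D.1) gives $|\lambda_k|\le\gamma$. Otherwise (D.2) gives $|i+\Delta_w|\,|\lambda_k|\le3$. Hence, whatever the value of $\Delta_w$,
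$$|H_w|\le d\sum_{|i|\le K}\Big(\gamma+\min\Big\{1,\frac3{|i+\Delta_w|}\Big\}\Big)=O(d\log K).$$
By (D.3), $|\Delta_w|=O(d^2\log K)$, which is at most $K$ for large $C_0$. In particular $|e_w-16E_w|\le1/32$.

Assume that no $x^{wi}$ is good. We check that $e$ is good.

- Suppose $F_w(e)=0$. By (D.1), all $|\lambda^{wi}_k|$ are at most $\gamma$. So $16E_w\le1/8$, and $e_w\le1/4$.
- Suppose $F_w(e)=1$. Choose $i$ with $|i|\le K$ and $|i+\Delta_w|\le1/2$. If $\|\lambda^{wi}\|_\infty\le1/4$, then (D.2) gives
$$\|x^{wi}-F(x^{wi})\|_\infty\le\tfrac1{32}+\tfrac18+\gamma\le\tfrac14,$$
contrary to our assumption. So $16E_w\ge1$, and $e_w\ge3/4$.

This proves the claim. All candidate vectors can be decoded and checked against the circuit.

**Making the function tame.** Write $f=f_0+P$, where
$$f_0=\sum_{w,i}\langle\lambda^{wi},x^{wi}\rangle+\tfrac K2\|e\|_2^2 .$$
Fix a $4$-periodic $C^{10}$ piecewise polynomial $g_0$ with $g_0(t)=t$ on $[-1,1]$. Let $g(t)=R\,g_0(t/R)$, so that $|g'|=O(1)$. Define $f^\sharp=f_0+P\circ g$, with $g$ applied to every coordinate.

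Consider a $\gamma$-critical point of $f^\sharp$. We bound its coordinates in three steps. Each bound is independent of $R$, provided $R$ exceeds the bounds before it.

1. The $x$-derivatives of $P$ are $O(d)$ everywhere. So the $x$-equations give $\|\lambda\|_\infty=O(d)$.
2. For such $\lambda$, the $e$-derivatives of $P$ are at most $\mathrm{poly}(d)$, uniformly in $x$ and $e$. So the $e$-equations give $\|e\|_\infty\le\mathrm{poly}(d)$.
3. For such $\lambda$ and $e$, the $\lambda$-derivatives of $P$ are at most $\mathrm{poly}(d)$, uniformly in $x$. So the $\lambda$-equations give $\|x\|_\infty\le\mathrm{poly}(d)$.

Choose $R=\mathrm{poly}(d)$ larger than all three bounds. Then $f^\sharp=f$ near the point, so the point is $\gamma$-critical for $f$.

Finally, substitute $x=a+b$ and $\lambda=(a-b)/2$. Then $\langle\lambda,x\rangle=(\|a\|^2-\|b\|^2)/2$, so $f_0$ is diagonal.

The function $P\circ g$ expands into $\mathrm{poly}(d)$ terms. Each has period $8R$ and polynomially bounded derivatives up to order $10$. Each depends on at most $8$ variables, the maximum occurring for $F_w(e)\sin(\lambda_j)F_j(x)$.

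The substitution $(a,b,e)=(16R/\pi)\,q$ therefore gives a $\mathrm{poly}(d)$-tame function. Its $\gamma$-critical points are $\gamma$-critical for $f^\sharp$. □

## E Missing Details for Section 7

### E.1 Proof of Lemma 7.1

Fix $j$, and write $w_k=w_{jk}$, $t=\theta_j-Q$ and $\tau=(Hm)_j$. The gradient bound gives
$$\sum_k|w_k|^2=\frac1n+O(\gamma),\qquad (t-k)w_k+\tau=\rho_k\ \text{ with }\ \|\rho\|_2\le\gamma .$$
Let $k_0$ be an integer nearest to $t$, and put $s=t-k_0$. Then $\tau=-sw_{k_0}+O(\gamma)$. For $k\ne k_0$,
$$w_k=\frac{sw_{k_0}+\rho_k-\rho_{k_0}}{t-k}.$$

We use the identities
$$\sum_{k\in\mathbb Z}\frac1{t-k}=\pi\cot\pi t,\qquad\sum_{k\in\mathbb Z}\frac1{(t-k)^2}=\frac{\pi^2}{\sin^2\pi t},$$
the first summed symmetrically. Since $|t|\le\gamma N$, restricting to $|k|\le N$ changes each sum by $O(\gamma)$. With the term $k_0$ removed, both sums are $O(1)$. Bounding the contribution of $\rho$ by Cauchy–Schwarz, we obtain
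$$m_j=w_{k_0}\,\pi s\cot\pi s+O(\gamma),\qquad\Big(\sum_k|w_k|^2\Big)^{1/2}=|w_{k_0}|\frac{\pi s}{\sin\pi s}+O(\gamma).$$
At $s=0$ these expressions are read by continuity.

Since $|\cot\pi s+i|=|\cot\pi s-i|=1/|\sin\pi s|$, both $m_j+i\pi\tau$ and $m_j-i\pi\tau$ have modulus $n^{-1/2}+O(\gamma\sqrt n)$.

Thus $\sqrt n\,(I+i\pi H)m$ and $\sqrt n\,(I-i\pi H)m$ are each within $O(\gamma n^{3/2})$ of their vectors of phases. The matrix $U$ maps the first to the second. □

### E.2 Proof of Lemma 7.2

**Descent.** On the region $\|\theta\|_\infty\le N$, the second derivatives of $Q$ along unit-speed geodesics are at most some $L=O(nN)$. Run $T=\lceil8L/\gamma^2\rceil$ steps of geodesic gradient descent with step size $1/L$, starting from a point $(0,w)$.

Each step moves $\theta$ by at most $1/L$, so $\|\theta\|_\infty\le9/\gamma^2$ throughout. Each step decreases $Q$ by at least $\|\nabla Q\|_2^2/(2L)$.

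Suppose $Q\le3$ at the start and $Q\ge-1$ at the end. Then some iterate has $\|\nabla Q\|_2\le\gamma$ and $|Q|\le3$. That iterate satisfies the hypotheses of Lemma 7.1. It remains to arrange these two bounds.

**The start.** Let $\ell=nN+2n$. Consider the vectors $w$ with $m=0$ and $w_{jk}=0$ for all $k<-3$. They form a space of dimension $n(N+4)-n>\ell$. Identify an $(\ell+1)$-dimensional subspace of it isometrically with $\mathbb C^{\ell+1}$. On its unit sphere, $Q(0,w)\le3$.

**The end.** Let $(\theta',w')$ be the last iterate, and let $m'_j=\sum_kw'_{jk}$. Put
$$v_{jk}=\max\{k-\theta'_j,\,0\}\;w'_{jk}.$$
Because $\sum_j\theta'_j=0$, the vector $v$ has at most $\sum_j(N-\theta'_j+1)=nN+n$ nonzero entries.

Let $V$ be the Vandermonde matrix with $nN+n$ rows and nodes $1,\dots,n(2N+1)$. Define
$$h(w)=(Vv,\ m')\in\mathbb C^\ell .$$
Each descent step is $O(1)$-Lipschitz and commutes with $w\mapsto e^{i\phi}w$. So $h$ is admissible.

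Any $nN+n$ columns of $V$ form a nonsingular integer matrix, whose inverse has norm at most $2^{\mathrm{poly}}$. For a suitable $\beta=2^{-\mathrm{poly}}$, the bound $\|h(w)\|_2\le\beta$ therefore implies
$$Q(\theta',w')\ge-\|v\|_2-\|H\|\,\|m'\|_2^2\ge-1 .\qquad\square$$

### E.3 Proof of Lemma 7.3

Assume $\beta\le1/2$. Choose an $\ell\times(\ell+1)$ matrix $A$ whose entries are independent and uniform in a square centered at $0\in\mathbb C$. Take the side of the square to be $2^{-\mathrm{poly}}$ and small enough that $\|A\|\le\beta/2$ always.

Define $\Psi$ on the ball of radius $2$ in $\mathbb C^\ell$ as follows.

- For $\|z\|\le1$, let $w(z)$ be the normalization of $(1-\|z\|,z)$, and put $\Psi(z)=h(w(z))+Aw(z)$.
- On the *shell* of points $z=(1+s)u$, with $\|u\|=1$ and $s\in[0,1]$, put $\Psi(z)=(1-s)\,h(0,u)+su+A(0,u)$.

The two definitions agree when $\|z\|=1$. The map $\Psi$ is $\Lambda$-Lipschitz for some $\Lambda=2^{\mathrm{poly}}$ that does not depend on $A$. When $\|z\|=2$, we have $\operatorname{Re}\langle\Psi(z),z\rangle\ge3/2$.

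**The oracle call.** Let $\delta=2^{-\mathrm{poly}}$ be much smaller than $1/\Lambda$. Let $\Pi$ be the projection onto the ball. Ask the oracle for a point $z$ within distance $\delta$ of $z'=\Pi(z-\Psi(z))$.

If $z-\Psi(z)$ were outside the ball, we would have $\|z'\|=2$ and $\operatorname{Re}\langle\Psi(z),z'\rangle\le2\delta$. This contradicts the boundary inequality at $z'$. So $z'=z-\Psi(z)$, and $\|\Psi(z)\|\le\delta$.

If $\|z\|\le1$, then $\|h(w(z))\|\le\delta+\beta/2\le\beta$, as required. It remains to show that, with probability at least $1/2$, no point of the shell has $\|\Psi\|\le\delta$.

**Excluding the shell.** On the shell, $\|\Psi\|$ is invariant under $z\mapsto e^{i\phi}z$. So it suffices to consider the points with $z_1$ real. They form a bounded subset of $\mathbb R^{2\ell-1}$, which has a $(\delta/\Lambda)$-net of size $O(\Lambda/\delta)^{2\ell-1}$.

For a fixed unit vector $u$, some coordinate has modulus at least $\ell^{-1/2}$. Conditioning on the other columns of $A$ shows that $A(0,u)$ has density at most $2^{\mathrm{poly}}$ in $\mathbb R^{2\ell}$. A given net point therefore has $\|\Psi\|\le3\delta$ with probability at most $2^{\mathrm{poly}}\delta^{2\ell}$.

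By a union bound, some net point has this property with probability at most $2^{\mathrm{poly}}\delta$, where the factor does not depend on $\delta$. Choose $\delta$ to make this at most $1/2$. Otherwise $\|\Psi\|>2\delta$ on the entire shell. The remaining margin lets us round $A$ to polynomially many bits. □
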